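# Sharp limits on the number of covariates for maximum likelihood ranking in a generalized Bradley–Terry model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many covariates the maximum likelihood estimator (MLE) of the merits can tolerate in the covariate-adjusted Bradley–Terry model of Yan (2025). There are $n+1$ subjects, $p\ge2$ covariates, and one game on each edge of an Erdős–Rényi graph with expected degree $D$. The covariates are bounded and satisfy Yan's eigenvalue condition, and the log-odds are bounded. Put $h=(n+p)/(nD)$ and $\ell=\log n/\log D$, and suppose that $h\log n$ is at most a small constant. We show that the worst-case uniform error of the MLE, truncated at one, has the exact order $\min\{1,\sqrt{h\log n}+\ell\sqrt p\,h\}$. No estimator avoids the first term. The second arises when the bias of the regression coefficients passes into the merits, and we construct designs that attain it with only one relevant covariate. Consequently, the MLE is consistent over this class if and only if $D/\log n\to\infty$ and $p=o(\min\{(D/\ell)^2,(nD)^{2/3}\})$. Within this range, Wald statistics for merit differences are asymptotically standard normal over the class if and only if $p=o(D/\ell^2)$.

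**Key words:** Bradley–Terry model, Covariate, Erdős–Rényi graph, Incidental parameter bias, Lower bound.

## 1 Introduction

The model of Bradley and Terry (1952) ranks subjects from paired comparisons by giving each subject $i$ a merit $\beta_i$. Outcomes often depend also on circumstances such as the venue or the rest before a game. Yan (2025) records these in a $p$-dimensional covariate $z_{ij}=-z_{ji}$ and studies the model

$$
\mathbb P(i\text{ beats }j)=\mu(\beta_i-\beta_j+z_{ij}^\top\gamma),\qquad \mu(x)=\frac{e^x}{1+e^x}. \tag{1}
$$

For a round robin with fixed $p$, Yan finds that the limit law of $\widehat\gamma$ has an incidental parameter bias and that the limit law of $\widehat\beta$ has none. For an Erdős–Rényi graph with expected degree $D$, his Theorem 4 gives the rate $\sqrt{\log n/D}$ for $\widehat\beta$ when $p=o(D/\log n)$. He leaves open the limit laws for diverging $p$ and for Erdős–Rényi graphs.

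We ask how far these results extend. The obstacle is that the bias of $\widehat\gamma$ does not stay in $\widehat\gamma$. It changes the fitted covariate effect in each game, and the merits absorb these changes along paths in the comparison graph.

The effect can be severe. Consider a round robin in which one subject is better than all others by $0.1$ and only one covariate affects the outcomes. We construct $p-1$ further bounded covariates, all with coefficient zero, such that the MLE ranks this subject last with probability tending to one whenever $n^{4/3}\ll p\le cn^2/\log n$. If the irrelevant covariates are deleted, the MLE ranks the same subject first.

Write $h=(n+p)/(nD)$ and $\ell=\log n/\log D$. Our contributions are listed below. They assume one game per compared pair, bounded covariates and log-odds, Yan's eigenvalue condition, $p\ge2$, and small $h\log n$. All necessity statements concern the worst case over this class.

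- We prove the uniform error bound $\sqrt{h\log n}+\ell\sqrt p\,h$ whenever it is small, and we prove a matching lower bound for the MLE. For a round robin, consistency holds exactly when $p=o(n^{4/3})$.

- When $D/\log n\to\infty$, the rate $\sqrt{\log n/D}$ holds exactly when $p=O(\min\{n,D(\log D)^2/\log n\})$. For $D\le n/\log n$, Yan's condition can therefore be relaxed by the factor $(\log D)^2$ and no further.

- Within the consistency range, Wald statistics for the merits have a standard normal limit exactly when $p\ell^2/D\to0$. On sufficiently sparse graphs, two covariates already destroy this limit.

### 1.1 Related work

Without covariates, Simons and Yao (1999) proved uniform consistency and asymptotic normality for round robins. Chen et al. (2019) and Chen, Gao and Zhang (2022) obtained the rate $\sqrt{\log n/D}$ on Erdős–Rényi graphs, for the regularized and the ordinary MLE respectively. Gao, Shen and Zhang (2023) proved normality for $D\gg(\log n)^{3/2}$. Chen (2023) and Han, Luo and Xu (2026) treat general graphs by linearizing the MLE and controlling the remainder through electrical potentials. Our upper bound also starts from this linearization.

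Fan, Hou and Yu (2024) study covariates attached to subjects. Dong et al. (2026) study a fixed number of covariates attached to comparisons, and note that static covariates can be absorbed into the merits. Our examples use that reparametrization.

The closest result is Theorem 4.1 of Liu et al. (2026), on an $\ell_1$-penalized estimator with $d_0\le n$ active covariates among $d$. On an Erdős–Rényi graph with $N$ games, their bound for the merits has order

$$
\ell'\max\Big\{\sqrt{\log n/D},\ d_0\sqrt{\log(n+d)/N},\ d_0\ell'/D\Big\},
$$

where $\ell'$ is a diameter-type quantity that they bound by $O(\log n)$. It requires $d_0\ell'^2=o(D)$, among other conditions. They already observe that errors pass from the merits to the coefficients and back along paths. They cover multiway comparisons, general graphs and variable selection, which we do not. For the MLE in our setting, the interaction term has $\sqrt p$ in place of $d_0$ and one diameter factor in place of two, the leading term has no diameter factor, and both terms are shown to be sharp.

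The ratio $p^{3/2}/N$ is familiar from $M$-estimation (Portnoy, 1985) and from the jackknife (Lin et al., 2024). The bias that we exploit is the usual first-order bias of logistic regression (Cordeiro and McCullagh, 1991); see Graham (2017) for its role in network models. Bounds for electrical flows in terms of mixing times go back to Lawler and Narayanan (2009) and Kelner and Maymounkov (2011). The local energy norm in our fixed point argument is a discrete analogue of the one used by Koch and Tataru (2001).

Section 2 gives the setting, Section 3 the results, and Section 4 a discussion. The proofs are in the Appendix.

## 2 Maximum likelihood estimation

The subjects are $0,\dots,n$. Each pair is compared once with probability $q$, independently of other pairs, and $D=nq$. Let $E$ be the set of compared pairs $e=(i,j)$, $i<j$, and let $N=|E|$. Put $A_e=1$ if $i$ wins and $A_e=0$ otherwise.

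We fix $\beta_0=0$ and identify vectors in $\mathbb R^n$ with functions on the subjects that vanish at $0$. Define the $N\times n$ matrix $X$ by $(X\beta)_e=\beta_i-\beta_j$, and let $Z$ be the $N\times p$ matrix with rows $z_e^\top$. Given the graph, the $A_e$ are independent with means $\mu(\eta_e^*)$, where $\eta^*=X\beta^*+Z\gamma^*$. The MLE solves

$$
(X,Z)^\top\{A-\mu(X\widehat\beta+Z\widehat\gamma)\}=0. \tag{2}
$$

If it does not exist, we set its error to $\infty$.

**Assumption 1.** Every entry of $Z$ lies in $[-1,1]$.

**Assumption 2.** $\lambda_{\min}(\tilde Z^\top\tilde Z/N)\ge c_0$, where $\tilde Z=\{I-X(X^\top X)^{-1}X^\top\}Z$.

**Assumption 3.** $\|\eta^*\|_\infty\le B$.

Let $\mathcal C$ be the class of configurations $(Z,\beta^*,\gamma^*)$ satisfying these assumptions. The matrix $Z$ is nonrandom given the graph and may depend on it, as covariates such as rest periods depend on the schedule. The upper bounds hold for any fixed $c_0,B>0$. For the lower bounds we take $c_0\le10^{-5}$ and $B\ge2$; these values are not optimized.

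Assumption 2 is Yan's Assumption 4. His Theorem 4 also requires $\|z_e\|_2\le C$. Taking traces in Assumption 2 then gives $c_0p\le C^2$, so the two conditions together do not let $p$ diverge. We therefore bound the covariates entrywise, as in his Assumption 3. After rescaling, $\mathcal C$ contains the configurations of his Theorem 4 with one game per pair.

Define

$$
h=\frac{n+p}{nD},\qquad \ell=\frac{\log n}{\log D},\qquad \Lambda=\ell\sqrt p .
$$

Up to constants, $h$ is the number of parameters per game and $\ell$ is the diameter of the graph. Throughout we assume that

$$
h\log n\le c_1 \tag{3}
$$

for a sufficiently small constant $c_1=c_1(c_0,B)$. In particular, $D\ge c_1^{-1}\log n$.

Let $\Gamma$ be the adjacency matrix and $J$ the all-ones matrix. Call the graph *typical* if all degrees lie in $[0.999D,1.001D]$ and $\|\Gamma-qJ\|_2\le C_g\sqrt D$. For a suitable absolute constant $C_g$, this has probability $1-O(n^{-1})$, by Chernoff's bound and Theorem 5.2 of Lei and Rinaldo (2015). All results are conditional on an arbitrary typical graph, with $n$ sufficiently large. The constants $c,C$ depend only on $c_0$ and $B$, and not on $c_1$.

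## 3 Theoretical properties

### 3.1 Consistency

We write the MLE as a linear term plus a remainder and solve for the remainder by a fixed point argument. Using the maximum norm alone would lose powers of $\ell$. We avoid this by also controlling the sum of squared errors along a random walk of about $\ell$ steps.

**Theorem 1.** *Suppose that (3) holds and $\Lambda h\le c_1$. Uniformly over $\mathcal C$, with probability $1-O(n^{-1})$, the MLE exists, is unique, and satisfies*

$$
\|\widehat\beta-\beta^*\|_\infty\le C\big(\sqrt{h\log n}+\Lambda h\big),\qquad
\|\widehat\gamma-\gamma^*\|_2\le C\Big(\sqrt{\frac{p+\log n}{N}}+h\Big).
$$

For comparison, the bound for $\widehat\gamma$ in Yan's Theorem 4 is $\sqrt{p\log n/D}$.

### 3.2 Lower bounds

The example has two ingredients. First, we build a design $Z^0$ in which a linear combination of the irrelevant coefficients has bias of order $h$. Second, we add to the covariates the differences of a subject attribute, namely the truncated distance from subject $0$. This changes neither the law of the outcomes nor Assumption 2. It does transfer the bias to the merits, multiplied by a factor of order $\ell\sqrt p$.

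**Theorem 2.** *Suppose that (3) holds and $p\ge2$. Let $\Delta\in[0,1/10]$, and put*

$$
\beta_1^*=\dots=\beta_n^*=-\Delta,\qquad \gamma^*=(2,0,\dots,0)^\top .
$$

*There are matrices $Z^0,Z^+$ and a set $S$ containing all but at most $\sqrt n$ subjects with the following properties. Both configurations belong to $\mathcal C$ and give the same law of $A$. Let $\widehat\beta^0,\widehat\beta^+$ be the corresponding MLEs. With probability tending to one:*

*(a) if $\Lambda h\le c_1$ or $\ell^2h\log n\le c_1$, then $\widehat\beta^+$ exists and*

$$
\min_{i\in S}(\widehat\beta_i^+-\beta_i^*)\ge c\Lambda h-C\sqrt{h\log n};
$$

*(b) without further conditions,*

$$
\max\{\|\widehat\beta^0-\beta^*\|_\infty,\|\widehat\beta^+-\beta^*\|_\infty\}\ge\min\{1,\ c\Lambda h-C\sqrt{h\log n}\}.
$$

**Remark 1.** For a round robin, $\ell=1$ and the construction gives $S=\{1,\dots,n\}$. Part (a) with $\Delta=1/10$, together with Theorem 1 for the first covariate alone, gives the example in the Introduction. The failure does not require large parameters, since $\|\beta^*\|_\infty\le1/10$ and $\|\gamma^*\|_1=2$. When $p\le\sqrt n$, the matrix $Z^+$ also has bounded condition number.

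The other term in Theorem 1 is unavoidable for every method.

**Theorem 3.** *Suppose that (3) holds and $p\ge2$. There is a matrix $Z$ such that every estimator $\tilde\beta$ satisfies*

$$
\sup_{(\beta^*,\gamma^*):\,(Z,\beta^*,\gamma^*)\in\mathcal C}\mathbb P\big(\|\tilde\beta-\beta^*\|_\infty\ge c\sqrt{h\log n}\big)\ge\tfrac12 .
$$

Define the worst-case error of the MLE by

$$
\mathrm{Err}=\inf\Big\{x:\ \sup_{\mathcal C}\mathbb P(\|\widehat\beta-\beta^*\|_\infty>x)\le\tfrac14\Big\}.
$$

**Corollary 1.** *Suppose that (3) holds and $p\ge2$. Then*

$$
\min\{1,\mathrm{Err}\}\asymp\min\big\{1,\ \sqrt{h\log n}+\ell\sqrt p\,h\big\}.
$$

*In particular:*

*(a) $\|\widehat\beta-\beta^*\|_\infty\to0$ in probability, uniformly over $\mathcal C$, if and only if $D/\log n\to\infty$ and $p=o(\min\{(D/\ell)^2,(nD)^{2/3}\})$;*

*(b) when $D/\log n\to\infty$, we have $\mathrm{Err}=O(\sqrt{\log n/D})$ if and only if $p=O(\min\{n,D(\log D)^2/\log n\})$.*

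For instance, if $D=(\log n)^2$, consistency requires $p=o\{(\log n\log\log n)^2\}$, although the number of games has order $n(\log n)^2$.

### 3.3 Asymptotic normality of $\widehat\beta$

Let $\widehat\eta=X\widehat\beta+Z\widehat\gamma$ and $\widehat v_{ii}=\sum_{e\ni i}\mu'(\widehat\eta_e)$. For $i\ne j$, the Wald statistic used by Yan is

$$
W_{ij}=\frac{(\widehat\beta_i-\widehat\beta_j)-(\beta_i^*-\beta_j^*)}{(1/\widehat v_{ii}+1/\widehat v_{jj})^{1/2}} .
$$

Its denominator has order $D^{-1/2}$, while the transferred bias can have order $\Lambda h$. Comparing the two gives the threshold.

**Theorem 4.** *Suppose that (3) holds, $\Lambda h\le c_1$ and $p\ge2$. Then $W_{ij}$ converges in distribution to $N(0,1)$ for every sequence of configurations in $\mathcal C$ and every sequence of pairs if and only if $p\ell^2/D\to0$.*

**Remark 2.** For a round robin the condition is $p=o(n)$. For fixed $p\ge2$ it is $D\gg(\log n/\log\log n)^2$. Without covariates, $D\gg(\log n)^{3/2}$ suffices (Gao, Shen and Zhang, 2023). Between these two degrees, the normal limit holds without covariates and can fail with two.

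## 4 Summary and discussion

Over the class $\mathcal C$, the MLE of the merits has three distinct thresholds in $p$: one for valid Wald intervals, one for the covariate-free rate, and one for consistency. For a round robin they are $o(n)$, $O(n)$ and $o(n^{4/3})$.

These are worst-case thresholds, and particular designs may behave better. The factor $\ell$ in our example uses covariates that depend on the schedule. The term $\Lambda h$ is a lower bound for the MLE only, and we do not claim it for bias-corrected or penalized estimators. We have not treated unbounded log-odds, lower bounds for $p=1$, or the limit law of $\widehat\gamma$ for diverging $p$.

## Appendix: Proofs

### A.1 Preliminary lemmas

For $f\in\mathbb R^E$, write $|f|_s=(N^{-1}\sum_e|f_e|^s)^{1/s}$. Powers and absolute values of vectors are taken entrywise. For a function $\phi$ on the subjects, let $\psi$ denote $\phi$ minus its average. On a typical graph,

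$$
0.499\,nD\le N\le0.51\,nD,\qquad 0.99D\|\psi\|_2^2\le\|X\phi\|_2^2\le1.01D\|\psi\|_2^2. \tag{4}
$$

Let $v_e=\mu'(\eta_e^*)\in[c,1/4]$, $V=\mathrm{diag}(v_e)$ and $v_{ii}=\sum_{e\ni i}v_e\asymp D$. Define

$$
K=(X^\top VX)^{-1}X^\top V,\quad U=KZ,\quad \bar Z=Z-XU,\quad G=(\bar Z^\top V\bar Z)^{-1}\bar Z^\top V .
$$

Since $\|\bar Zg\|_2\ge\|\tilde Zg\|_2$ for all $g$, Assumption 2 gives $\bar Z^\top V\bar Z\succeq cNI$. The weighted least squares coefficients of $f$ on $(X,Z)$ are $(K-UG)f$ and $Gf$. The fitted vector is $\Pi f$, where $\Pi=XK+\bar ZG$.

The maps $XK$, $\bar ZG$ and $\Pi$ are orthogonal projections for $\langle x,y\rangle_V=x^\top Vy$. Hence, with $\phi=Kf$,

$$
|\Pi f|_2+\|Gf\|_2\le C|f|_2,\qquad \|\psi\|_2\le CD^{-1/2}\|f\|_2\le C\sqrt n\,|f|_2 . \tag{5}
$$

Let $P$ be the random walk with $P_{ij}=v_e/v_{ii}$ when $e$ joins $i$ and $j$. Put $M_{ie}=1\{i\in e\}v_e/v_{ii}$ and $T=\lceil2\ell\rceil$. The measure

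$$
\omega_i=\sum_{t=0}^{T-1}(P^tM)(i,\cdot)
$$

on $E$ has total mass $T$. Write

$$
\omega_i(f)=\sum_e\omega_i(e)f_e,\qquad \omega(f)=\max_i\omega_i(f),\qquad \|f\|_\omega=\omega(f^2)^{1/2}.
$$

**Lemma 1.** *(a) $\omega_i(e)\le C/D$ for all $i$ and $e$.*

*(b) For $\phi=Kf$,*

$$
|\phi_i-\phi_j|\le\omega_i(|f|)+\omega_j(|f|)+C|f|_2,
$$

$$
\|\phi\|_\infty+\|X\phi\|_\omega\le C\{\omega(|f|)+|f|_2\}\le C\ell\|f\|_\infty .
$$

*(c) For $g\in\mathbb R^p$, $\ \|Ug\|_\infty+\|\bar Zg\|_\infty+\|\bar Zg\|_\omega\le C\Lambda\|g\|_2$.*

*Proof.* Entrywise, $P\le(C/D)\Gamma$. For a probability row vector $\pi$, it follows that

$$
\|\pi P\|_2\le\frac CD\big(q\sqrt{n+1}+C_g\sqrt D\|\pi\|_2\big)\le Cn^{-1/2}+D^{-1/4}\|\pi\|_2 .
$$

Iterating gives $\|P^t(i,\cdot)\|_2\le Cn^{-1/2}+D^{-t/4}$. Thus $\sum_{t<T}P^t_{ij}\le C$, which proves (a). It also gives $\|P^T(i,\cdot)\|_2\le Cn^{-1/2}$.

For (b), the normal equations say that $(I-P)\psi=y$, where $y_i=v_{ii}^{-1}\sum_{e\ni i}\pm v_ef_e$. The sign is positive when $i$ is the first endpoint of $e$. The equation at subject $0$ follows by summing the other normal equations. Since $|y|\le M|f|$ and $\psi=P^T\psi+\sum_{t<T}P^ty$, (5) yields

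$$
|\psi_i|\le C|f|_2+\omega_i(|f|).
$$

This bounds $|\phi_i-\phi_j|$ and, as $\phi_0=0$, also $\|\phi\|_\infty$. Next,

$$
\{M(X\phi)^2\}_i=\sum_jP_{ij}(\psi_j-\psi_i)^2=(P\psi^2)_i-\psi_i^2+2\psi_iy_i .
$$

Apply $\sum_{t<T}P^t$. The first two terms telescope, so

$$
\|X\phi\|_\omega^2\le\|\psi\|_\infty^2+2\|\psi\|_\infty\,\omega(|f|).
$$

This proves (b).

For (c), apply (b) to $f=Zg$, and use $\|Zg\|_\infty\le\sqrt p\|g\|_2$ and $\|Zg\|_\omega\le\sqrt T\|Zg\|_\infty$. ∎

Put $\varepsilon=V^{-1}\{A-\mu(\eta^*)\}$ and $\xi=\Pi\varepsilon$. The entries of $\varepsilon$ are independent, centered and bounded.

**Lemma 2.** *Suppose that every row of $\Pi$ and of $K-UG$ has Euclidean norm at most $C\sqrt h$. With probability $1-O(n^{-1})$,*

$$
\|\xi\|_\infty+\|\xi\|_\omega+\|(K-UG)\varepsilon\|_\infty\le C\sqrt{h\log n},
$$

$$
|\xi|_4\le C\sqrt h,\qquad \|G\varepsilon\|_2\le C\sqrt{(p+\log n)/N}.
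$$

*Proof.* We use concentration for convex Lipschitz functions of independent bounded variables (Boucheron, Lugosi and Massart, 2013, Theorem 6.10). It implies that a seminorm $F$ with $F(x)\le\lambda\|x\|_2$ satisfies $F(\varepsilon)\le\mathbb EF(\varepsilon)+C\lambda\sqrt{\log n}$ with probability at least $1-n^{-4}$. We apply this to the following seminorms.

| $F(x)$ | bound on $\mathbb EF(\varepsilon)$ | $\lambda$ |
|---|---|---|
| absolute value of one entry of $\Pi x$ or $(K-UG)x$ | $C\sqrt h$ | $C\sqrt h$ |
| $\omega_i((\Pi x)^2)^{1/2}$ | $C\sqrt{Th}$ | $CD^{-1/2}$ |
| $\lvert\Pi x\rvert_4$ | $C\sqrt h$ | $C(h/N)^{1/4}$ |
| $\lVert Gx\rVert_2$ | $C\sqrt{p/N}$ | $CN^{-1/2}$ |

The second row uses Lemma 1(a). The third uses $\mathbb E\xi_e^4\le Ch^2$ and $\|\Pi x\|_4^4\le\|\Pi x\|_\infty^2\|\Pi x\|_2^2$. The fourth uses (5). Since $T\le3\log n$, $1/D\le h$ and $Nh\asymp n+p$, a union bound completes the proof. ∎

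### A.2 Proof of Theorem 1

We first check that $\Lambda^2/N\le Ch$. This is clear if $\Lambda^2\le n$. Otherwise $1\ge\Lambda h\ge\sqrt n/D$, so $\ell\le2$ and $\Lambda^2\le4p$.

By (5) and Lemma 1(c), the rows of $K$ and $XK$ have norm at most $CD^{-1/2}$, and the rows of $UG$ and $\bar ZG$ have norm at most $C\Lambda N^{-1/2}$. So Lemma 2 applies, and we work on its event.

Define

$$
\rho_e(x)=\{\mu(\eta^*_e+x)-\mu(\eta_e^*)\}/v_e-x .
$$

For all real $x$, we have $|\rho_e(x)|\le Cx^2$ and $|\rho_e'(x)|\le C|x|$. In terms of $\delta=\widehat\eta-\eta^*$, equation (2) reads $\delta=\Pi\{\varepsilon-\rho(\delta)\}$. Writing $\delta=\xi+r$, we seek a fixed point of

$$
\Phi(r)=-\Pi\rho(\xi+r).
$$

Introduce the norms

$$
\|x\|_*=\|x\|_\infty+\|x\|_\omega+\Lambda|x|_2,\qquad \|f\|_\dagger=\omega(|f|)+\Lambda|f|_2 .
$$

Lemma 1 and (5) give

$$
\|\Pi f\|_*+\|(K-UG)f\|_\infty\le C\|f\|_\dagger . \tag{6}
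$$

Moreover,

$$
\|r^2\|_\dagger\le\|r\|_\omega^2+\Lambda|r|_2\|r\|_\infty\le\|r\|_*^2,
$$

and Lemma 2 gives $\|\xi^2\|_\dagger\le C(h\log n+\Lambda h)$. Therefore, for some constant $C_1$,

$$
\|\Phi(r)\|_*\le C\|\rho(\xi+r)\|_\dagger\le C_1(h\log n+\Lambda h+\|r\|_*^2).
$$

Let $a=2C_1(h\log n+\Lambda h)$. For small $c_1$ we have $C_1a\le1/2$, so $\Phi$ maps the ball $\{\|r\|_*\le a\}$ into itself. Brouwer's theorem gives a fixed point. Since $(X,Z)$ has full column rank, the log-likelihood is strictly concave, and this solution is the unique MLE.

Write $\rho=\rho(\delta)$. Then

$$
\widehat\beta-\beta^*=(K-UG)(\varepsilon-\rho),\qquad \widehat\gamma-\gamma^*=G(\varepsilon-\rho). \tag{7}
$$

The bound for $\widehat\beta$ follows from Lemma 2, (6) and $\|\rho\|_\dagger\le Ca$.

Next, $|\rho|_2\le C(h+a|r|_2)$ and $|r|_2\le C|\rho|_2$. For small $c_1$ the term $a|r|_2$ can be absorbed. We record the resulting bounds:

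$$
|\rho|_2\le Ch,\qquad \omega_i(|\rho|)\le C\{\omega_i(\xi^2)+a^2\},\qquad \|\delta\|_\infty\le C\sqrt{h\log n}+a. \tag{8}
$$

The bound for $\widehat\gamma$ follows from (5), (7), (8) and Lemma 2. ∎

### A.3 Construction of the designs

Let $m=p-1$.

**Blocks.** We construct disjoint edge sets $E_0,\dots,E_m$, each a union of edge-disjoint cycles avoiding subject $0$. The target size is $nD/2000$ for $E_0$ and $nD/(2000m)$ for each other block. By (3), every target is at least $(\log n)/(2000c_1)$.

We add cycles of length at most $3\log_2n$ to the current block until it reaches its target. We never use a subject that already lies on $\lfloor D/100\rfloor$ chosen cycles. Each block stays below twice its target, so fewer than $nD/500$ edges are ever chosen, and at most $n/4$ subjects become unavailable.

After deleting these subjects, subject $0$ and the chosen edges, at least $nD/5\ge2n$ edges remain. The remaining graph therefore has a subgraph of minimum degree at least three, and so a cycle of length at most $3\log_2n$. Thus the procedure can be completed. The union of the blocks has maximum degree at most $D/50$.

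Orient each cycle. Let $\sigma_e=1$ if the orientation of $e=(i,j)$ is $i\to j$, and $\sigma_e=-1$ otherwise. For every $\phi$ and every block,

$$
\sum_{e\in E_k}\sigma_e(X\phi)_e=0. \tag{9}
$$

**The design $Z^0$.** The $m\times m$ matrix $H_{jk}=\cos(2\pi jk/m)+\sin(2\pi jk/m)$ satisfies $H^\top H=mI$. Spencer (1985) proved that for every $m\times m$ matrix with entries in $[-1,1]$, some sign vector is mapped to a vector of maximum norm at most $C\sqrt m$, with $C$ absolute. Choose signs $\chi$ with $\|H^\top\chi\|_\infty\le C\sqrt m$, and put $Q=\mathrm{diag}(\chi)H/3$.

The rows $Q_1,\dots,Q_m$ of $Q$ are orthogonal, have squared norm $m/9$, and have entries in $[-1/2,1/2]$. Their average $\bar Q$ satisfies $\|\bar Q\|_\infty\le C/\sqrt m$. Define

$$
z^0_e=\begin{cases}\sigma_e(1,0,\dots,0),& e\in E_0,\\ \sigma_e(1/2,Q_k),& e\in E_k,\ k\ge1,\\ 0,&\text{otherwise.}\end{cases}
$$

For $\gamma=(\gamma_1,\gamma')$, the vector $Z^0\gamma$ equals $\sigma_es_k$ on $E_k$, where

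$$
s_0=\gamma_1,\qquad s_k=\gamma_1/2+Q_k^\top\gamma'\quad(k\ge1).
$$

We have $\|\gamma\|_2^2\le18(s_0^2+m^{-1}\sum_{k\ge1}s_k^2)$. By (9), $X^\top Z^0=0$, so Assumption 2 holds with $c_0=10^{-5}$. The block sizes also give $\|Z^0\|_2^2\le CN$. The columns of $Z^0$ span the same space as the signed indicators of the blocks.

At the parameters of Theorem 2, $s_0^*=2$ and $s_k^*=1$ for $k\ge1$, and Assumption 3 holds. Define

$$
t(\gamma)=\bar Q^\top\gamma'=\frac1m\sum_{k=1}^ms_k-\frac{s_0}2 .
$$

Then $t(\gamma^*)=0$.

**The designs $Z^\pm$.** Put $\kappa=\lceil\ell/4\rceil$, $u_i=\min\{\mathrm{dist}(0,i),\kappa\}$ and $S=\{i:u_i=\kappa\}$. At most $(2D)^{\kappa-1}\le\sqrt n$ subjects lie outside $S$, and $\|Xu\|_\infty\le1$.

Let $w=c_w\sqrt p\,(0,\bar Q)$, where the absolute constant $c_w>0$ is chosen so that $\|w\|_\infty\le1/2$. Define

$$
Z^\pm=Z^0\mp Xuw^\top .
$$

These matrices satisfy Assumption 1 and have the same residual matrix $\tilde Z$ as $Z^0$. Since $w^\top\gamma^*=0$, they give the same $\eta^*$. The identity

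$$
X\beta+Z^\pm\gamma=X(\beta\mp uw^\top\gamma)+Z^0\gamma
$$

shows that the three MLEs exist together and share $\widehat\gamma$ and $\widehat\eta$. Moreover,

$$
\widehat\beta_i^\pm=\widehat\beta_i^0\pm c_w\kappa\sqrt p\;t(\widehat\gamma)\qquad(i\in S). \tag{10}
$$

Finally, $Xu$ has at most $2D\sqrt n$ nonzero entries. Hence $\|Z^\pm\|_2^2\le CN(1+p/\sqrt n)$, which gives the last claim of Remark 1.

### A.4 Proof of Theorem 2

In this subsection the operators of Section A.1 refer to $Z^0$. The weights $v_e$ are constant on each block, so (9) gives $U=0$. Thus $\Pi=XK+\Pi_B$, where $(\Pi_Bf)_e$ is $\sigma_e$ times the average of $\sigma f$ over the block containing $e$, and is zero outside the blocks. The hypothesis of Lemma 2 therefore holds under (3) alone. Also,

$$
\mathbb E\xi_e^2=R_e+\frac1{\mu'(s_k^*)|E_k|}\quad(e\in E_k),\qquad R_e=\{X(X^\top VX)^{-1}X^\top\}_{ee}. \tag{11}
$$

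All weights are at most $1/4$, and those outside the blocks are at least $\mu'(0.1)\ge0.249$. The Laplacian of the union of the blocks has norm at most $D/25$. By (4), the nonzero eigenvalues of the weighted Laplacian lie between $0.249\cdot0.95D$ and $1.01D/4$. Consequently,

$$
7.9/D\le R_e\le8.5/D. \tag{12}
$$

**Lemma 3.** *There are a nonrandom $b\in[ch,Ch]$, a random variable $\zeta$ with $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le C/N$, and an event of probability tending to one on which*

$$
\|\widehat\beta^0-\beta^*\|_\infty\le1\quad\Longrightarrow\quad|t(\widehat\gamma)-b-\zeta|\le Ch(h^{1/2}+n^{-1/4}).
$$

*Proof.* We work on the event of Lemma 2. By Hoeffding's inequality and the lower bound on the block sizes, we may also assume that in every block the proportion of games won in the direction of the cycles lies in $[1/2,0.95]$. Suppose that $\|\widehat\beta^0-\beta^*\|_\infty\le1$.

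*Step 1: the remainder is small on average.* By (2), the proportion just mentioned equals the average over $E_k$ of $\mu(\widehat s_k+\sigma_e(X\widehat\beta^0)_e)$. Since $|(X\widehat\beta^0)_e|\le2$ on the blocks, all $\widehat s_k$ are bounded. Hence $\|\delta\|_\infty\le C$.

The vector $r=\delta-\xi$ lies in the range of $\Pi$, so (2) gives $\langle r,r+\rho(\delta)\rangle_V=0$. Equivalently,

$$
\sum_er_e\{\mu(\eta_e^*+\delta_e)-\mu(\eta_e^*+\xi_e)\}=-\langle r,\rho(\xi)\rangle_V .
$$

The left side is at least $cN|r|_2^2$, because $\delta$ and $\xi$ are bounded. The right side is at most $CN|r|_2|\xi|_4^2$. Thus $|r|_2\le Ch$, and

$$
|\rho(\delta)-\rho(\xi)|_1\le C(|\xi|_2+|r|_2)|r|_2\le Ch^{3/2}. \tag{13}
$$

*Step 2: expansion.* By (9) and (2), $\widehat s_k-s_k^*$ is the average of $\sigma_e\{\varepsilon_e-\rho_e(\delta_e)\}$ over $E_k$. Put $\alpha_e=1/(m|E_k|)$ on $E_k$ for $k\ge1$, $\alpha_e=-1/(2|E_0|)$ on $E_0$, and $\alpha_e=0$ elsewhere. Then $|\alpha_e|\le C/N$ and

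$$
t(\widehat\gamma)=\zeta-\sum_e\alpha_e\sigma_e\rho_e(\delta_e),\qquad \zeta=\sum_e\alpha_e\sigma_e\varepsilon_e .
$$

Since $\mu''(x)/\mu'(x)=-\tanh(x/2)$, on $E_k$ we have

$$
-\sigma_e\rho_e(x)=\tfrac12\tanh(s_k^*/2)\,x^2+O(|x|^3).
$$

Using (13) and $|\xi|_3^3\le Ch^{3/2}$, we obtain

$$
t(\widehat\gamma)=\zeta+Y+O(h^{3/2}),\qquad Y=\frac12\sum_{k=0}^m\tanh(s_k^*/2)\sum_{e\in E_k}\alpha_e\xi_e^2 .
$$

*Step 3: the quadratic term.* The variable $Y$ is a quadratic form in $\varepsilon$ whose matrix has rank at most $n+p$ and norm at most $C/N$. Hence $\mathrm{Var}(Y)\le C(n+p)/N^2\le Ch^2/n$. By Chebyshev's inequality, $|Y-b|\le hn^{-1/4}$ with probability tending to one, where $b=\mathbb EY$. Equations (11) and (12) give $b\le Ch$ and

$$
2b\ge\frac{7.9\tanh(1/2)-4.25\tanh(1)}{D}+\frac{cm}{N}-\frac CN\ge\frac{0.4}{D}+\frac{cm}N-\frac CN\ge ch .
$$

This proves the lemma. ∎

With probability tending to one, $|\zeta|\le\sqrt{\log n/N}$. If $\ell>4$, this bound is $o(h)$. If $\ell\le4$, then $\Lambda\sqrt{\log n/N}\le C\sqrt{h\log n}$. In both cases Lemma 3 and (10) show that, with probability tending to one,

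$$
\|\widehat\beta^0-\beta^*\|_\infty\le1\quad\Longrightarrow\quad\min_{i\in S}(\widehat\beta_i^+-\widehat\beta_i^0)\ge c\Lambda h-C\sqrt{h\log n}. \tag{14}
$$

Part (b) follows from the triangle inequality.

For part (a), it remains to bound $\widehat\beta^0-\beta^*=K(\varepsilon-\rho)$. Suppose first that $\Lambda h\le c_1$. Lemmas 1 and 2, together with (8), give

$$
\|\widehat\beta^0-\beta^*\|_\infty\le C\sqrt{h\log n}+C(\Lambda h)^2 .
$$

For small $c_1$, this is at most one and its second term is absorbed by $c\Lambda h$ in (14).

Suppose instead that $\ell^2h\log n\le c_1$. Lemma 1(b) and the form of $\Pi_B$ give $\|\Pi f\|_\infty\le C\ell\|f\|_\infty$. Hence, for some constant $C_2$,

$$
\|\Phi(r)\|_\infty\le C_2\ell(h\log n+\|r\|_\infty^2).
$$

For small $c_1$, the map $\Phi$ preserves the ball $\{\|r\|_\infty\le2C_2\ell h\log n\}$. So the MLE exists and $\|\rho\|_\infty\le Ch\log n$. It follows that

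$$
\|\widehat\beta^0-\beta^*\|_\infty\le C\sqrt{h\log n}+C\ell h\log n\le C\sqrt{h\log n}\le1 .
$$

Again (14) gives part (a). ∎

### A.5 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* The Kullback–Leibler divergence of the law with log-odds $\eta$ from the law with log-odds $0$ is at most $\|\eta\|_2^2/8$. Let $\tau=c'\sqrt{h\log n}$ for a small constant $c'$, and let $\mathbf e_i$ be the $i$th basis vector. We give $n$ hypotheses, indexed by $i=1,\dots,n$.

If $p\le n$, take $Z=Z^0$, $\beta^{(i)}=\tau\mathbf e_i$ and $\gamma^{(i)}=0$. Then $\|\eta^{(i)}\|_2^2\le2D\tau^2\le C\tau^2/h$.

If $p>n$, then $m\ge n$. Let $F$ be the $n\times p$ matrix with rows $(0,Q_i/2)$, $i=1,\dots,n$, and take $Z=Z^0-XF$. This matrix satisfies Assumptions 1 and 2. Put

$$
\gamma^{(i)}=(0,\ 9\tau Q_i/m),\qquad \beta^{(i)}=F\gamma^{(i)}=\tau\mathbf e_i/2 .
$$

Then $\eta^{(i)}=Z^0\gamma^{(i)}$ equals $\tau\sigma_e$ on $E_i$ and vanishes elsewhere. Again $\|\eta^{(i)}\|_2^2\le C\tau^2/h$.

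In both cases Assumption 3 holds, and the merit vectors are at least $\tau/2$ apart in the maximum norm. For small $c'$, all divergences are at most $(\log n)/4$. By Fano's inequality, every test among these hypotheses has average error probability at least

$$
1-\frac{(\log n)/4+\log2}{\log n}\ge\frac12 .
$$

The theorem follows. ∎

*Proof of Corollary 1.* The upper bound follows from Theorem 1 if $\Lambda h\le c_1$, and is trivial otherwise. For the lower bound, let $C'$ be a large constant. If $\Lambda h\le C'\sqrt{h\log n}$, use Theorem 3. Otherwise Theorem 2(b) shows that one of its two designs has error at least $c\min\{1,\Lambda h\}$ with probability at least $1/2-o(1)$.

By Theorem 1 and this lower bound, uniform consistency is equivalent to $h\log n\to0$ and $\Lambda h\to0$. Now

$$
\Lambda h=\frac{\ell\sqrt p}{D}+\frac{\ell p^{3/2}}{nD}.
$$

Since $\ell\ge1$, the conditions in (a) are necessary. Conversely, the second term is at most the first when $p\le n$. When $p>n$, the condition $p=o(D^2)$ forces $\ell\le2$. The conditions in (a) also imply $h\log n\to0$. This proves (a).

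The rate in (b) is equivalent to $h=O(1/D)$ together with $\Lambda/D=O(\sqrt{\log n/D})$. These are the two stated restrictions on $p$. ∎

### A.6 Proof of Theorem 4

**Sufficiency.** Suppose that $\Lambda^2/D\to0$. Then $p\le n$ and $h\le2/D$ for large $n$. Also $D(\log D)^2/(\log n)^2\to\infty$, so $(\log n)^2/D^{3/2}\to0$. Hence the radius $a$ in Section A.2 satisfies $a^2=o(D^{-1/2})$.

Consider the terms of (7). By (5), (8) and Lemma 1(c), each specified entry of $UG(\varepsilon-\rho)$ is

$$
O_P(\Lambda N^{-1/2}+\Lambda h)=o_P(D^{-1/2}).
$$

Since $\mathbb E\,\omega_i(\xi^2)\le C\ell h$, Lemma 1(b) and (8) give

$$
(K\rho)_i-(K\rho)_j=O_P(\ell h+a^2)=o_P(D^{-1/2}).
$$

It remains to treat $\phi=K\varepsilon$. Let $d_i$ be the number of wins of subject $i$. The normal equations give

$$
\psi_i=\frac{d_i-\mathbb Ed_i}{v_{ii}}+(P\psi)_i .
$$

By (5) and $\|P(i,\cdot)\|_2\le CD^{-1/2}$, the last term is a linear function of $\varepsilon$ with coefficient norm at most $C/D$. It is therefore $O_P(1/D)$.

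The difference $(d_i-\mathbb Ed_i)/v_{ii}-(d_j-\mathbb Ed_j)/v_{jj}$ is a sum of independent centered terms bounded by $C/D$. Its variance is $1/v_{ii}+1/v_{jj}+O(D^{-2})$, so the Lindeberg theorem applies. Finally, (8) gives $\|\delta\|_\infty\to0$ in probability, and hence $\widehat v_{ii}/v_{ii}\to1$. Thus $W_{ij}$ converges to $N(0,1)$.

**Necessity.** Pass to a subsequence on which $\Lambda^2/D\ge c_2>0$. Take $\Delta=0$ and $i\in S$, and let $W^\pm$ be the statistic $W_{i0}$ under $Z^\pm$. Suppose that both converge to $N(0,1)$.

Computed from the same outcomes, the two statistics have the same denominator $\widehat\nu$. By (8), $\widehat\nu\asymp D^{-1/2}$ with probability tending to one. Theorem 1 verifies the premise of Lemma 3, so (10) yields

$$
W^+-W^-=2c_w\kappa\sqrt p\,\{b+\zeta+o_P(h)\}/\widehat\nu . \tag{15}
$$

Along a further subsequence, $h\sqrt N$ either tends to infinity or is bounded.

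In the first case, $\zeta=o_P(h)$. With probability tending to one,

$$
W^+-W^-\ge c\Lambda h\sqrt D\ge c\sqrt{c_2}.
$$

This is impossible when both statistics converge to $N(0,1)$.

In the second case, $D\asymp p\asymp n$ and $h\asymp N^{-1/2}\asymp1/n$. By (8), we may replace $\widehat\nu$ in (15) by $(1/v_{ii}+1/v_{00})^{1/2}$. Thus $W^+-W^-=Y_n+o_P(1)$, where $\mathbb EY_n$ is bounded below by a positive constant and $\mathbb EY_n^2$ is bounded. By uniform integrability, every subsequential limit of $W^+-W^-$ has positive mean. But every joint subsequential limit of $(W^+,W^-)$ has standard normal marginals, so the difference of its coordinates has mean zero. This contradiction completes the proof. ∎
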